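# How Reversible Is a Reversible Sketch? Exact Exponents for Monotone Reverse Hashing, and an Algebraic Way Around Them

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The reversible sketch recovers heavy change keys from hash tables that store no keys. Its detection algorithm is analyzed only for $t\le m^{2/q}$ heavy buckets per table, where $m$ is the table size and $q$ the number of words per key. We ask what reversal costs beyond that limit, when $t=m^\alpha$.

We first study monotone detectors, which combine heavy buckets by unions and intersections and pay only for the partial results they produce. Suppose that there are $n$ keys, that $q$ grows, that $m$ is superpolylogarithmic but subpolynomial in $n^{1/q}$, and that there are $m^{o(1)}$ tables. Then the optimal expected work of detectors of size $2^{m^{o(1)}}$ has an exact exponent. For independent 2-universal tables it is $n^{\alpha/(2-\alpha)+o(1)}$, and affine hash functions attain this as running time. For random modular hashing, with detectors that read the hash functions as input, it is larger: $n^{8\alpha/9+o(1)}$ up to $\alpha=3/4$, and $n^{1/(3-2\alpha)+o(1)}$ beyond.

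We then show that algebra can avoid the monotone barrier. If each word is hashed by evaluating a random polynomial, and there are enough tables and field elements, detection from precomputed word tables takes time polynomial in $m$ and succeeds with high probability on any fixed stream.

## I. Introduction

A k-ary or Count-Min sketch [2], [3] estimates the change of any given key, but does not say which keys to ask about. It is commonly held that finding them requires a scan of the key space [1], [4]. Schweller *et al.* [1] introduced *modular hashing* and *IP mangling* to avoid the scan. They split a mangled key into $q$ words, hash the words separately, and rebuild keys word by word. Their running time bound needs $t\le m^{2/q}$, which is a constant under their asymptotic parameter choices. Larger $t$ is left to a heuristic.

Other designs [5]–[8] obtain fast detection by changing the tables, for instance by making several tables share a hash value or depend on a prefix of the key. This leaves the following questions about the original designs.

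- Is an ordinary sketch really irreversible?
- With many heavy changes, does modular hashing make reversal cheaper?
- Can a sketch that hashes words separately be reversed quickly for large $t$?

We make the following contributions. Exponents refer to the regime of Section II-A and to detectors of size $2^{m^{o(1)}}$.

- For independent 2-universal tables, the optimal expected work of a monotone detector is $n^{\alpha/(2-\alpha)+o(1)}$. The lower bound allows false positives and arbitrary preprocessing of the hash functions, and it also covers modular hashing. As $\alpha\to1$, scanning the key space becomes essentially optimal for such detectors.
- We reverse the unmodified reversible sketch, on any fixed stream, with exponent $8\alpha/9$ for $\alpha\le3/4$ and $1/(3-2\alpha)$ otherwise. This is optimal among monotone detectors that take the hash functions as input, as the algorithm of [1] does. These detectors are therefore asymptotically *slower* than our algorithm for plain affine hashing.
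- We give a distribution of modular hash functions that, with enough tables, is reversed by linear algebra. For every fixed $\alpha\in(0,1)$ there are parameters where this takes time $2^{O((\log\log n)^2)}$, while monotone detectors need work $n^{\Omega(1)}$ on the same sketch. The algorithm list-recovers a random codeword of an interleaved Reed–Solomon code from large lists whose other entries are arbitrary but independent of that codeword.

Section II gives the model and states the results. Section III proves a general bound on monotone work. Sections IV and V treat universal and modular hashing, and Section VI gives the algebraic detector. We discuss related work in Section VII and conclude in Section VIII.

## II. Overview

### A. Streams and Sketches

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $q$ | words per key |
| $b$ | range of a word hash, a power of two |
| $m=b^q$ | buckets per table |
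| $N=b^k$ | values per word, for an integer $k\ge2$ |
| $n=N^q=m^k$ | number of keys |
| $H$, $r$ | tables and permitted misses, with $H-r\ge2k$ |
| $t=m^\alpha$ | inverse of the change threshold, $2\le t<m$ |

The stream is fixed before the hash functions are drawn. Let $U[x]$ be the signed change of key $x$, and let $D=\sum_x|U[x]|>0$. Each bucket stores the sum of the changes of its keys. It is *heavy* if this sum has absolute value at least $D/t$. The detection algorithm receives the set $R_i$ of heavy buckets of each table $i$. A *suspect* is a key $x$ with $h_i(x)\in R_i$ for at least $H-r$ tables.

Give $x$ the *weight* $\mu(x)=\min(1,t|U[x]|/D)$. The total weight is at most $t$, and a heavy bucket holds weight at least 1. Hence $|R_i|\le t$.

In a **universal sketch**, the $h_i$ are independent, and two distinct keys collide under each $h_i$ with probability at most $1/m$. The sketch is *affine* if each $h_i$ is also affine over $\mathbb{GF}(2)$.

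In a **modular sketch** [1], keys are first mangled by $x\mapsto c_1\otimes x\oplus c_0$ in $\mathbb{GF}(n)$, with $c_1$ uniform and nonzero. We identify a key with its mangled value $(x_1,\dots,x_q)\in[N]^q$. Then
$$h_i(x)=(h_{i,1}(x_1),\dots,h_{i,q}(x_q))\in[b]^q .$$
Two keys *share a word* if they agree in some position. Mangling makes the difference of two distinct keys a uniform nonzero element, so they agree in a given position with probability at most $1/N$.

The *row* of word $u$ in position $w$ is $(h_{1,w}(u),\dots,h_{H,w}(u))$. All rows are independent of each other and of the mangling. We consider two distributions.

- In the **random** modular sketch, each row is uniform in $[b]^H$. This is the sketch of [1].
- In the **polynomial** modular sketch, each row lists the values of a uniform polynomial of degree less than $3k$ at fixed distinct points $a_1,\dots,a_H$ of $\mathbb F=\mathbb{GF}(b)$.

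Any $3k$ tables have the same joint distribution in both.

The **scaling regime** is the limit in which $\alpha$ stays in a closed subinterval of $(0,1)$ and
$$q\to\infty,\qquad m=N^{o(1)},\qquad H\log n=m^{o(1)} .$$
An example is $q=\Theta(\log\log n)$ with $b=(\log n)^{\Theta(1)}$ and $H$ polylogarithmic. In this regime $q=o(k)$, and the factors $N^{O(1)}$, $m^{O(q)}$ and $m^{o(k)}$ are all $n^{o(1)}$.

### B. Monotone Detectors

A *monotone circuit* has inputs, constants, AND gates of fan-in two and OR gates of any fan-in. Its size $S$ counts all gates, including inputs. Its **work** on an input is the number of gates that evaluate to 1.

The gates stand for all partial results that an algorithm could ever form, and work counts those it does form. A pruned search through a huge tree thus has large size but small work.

A **detector** has an input for each bucket, which is on when the bucket is heavy, and a separate output gate for each key. It may depend arbitrarily on the hash functions. False positives are allowed and simply count as work.

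The input at *load $t$* is obtained by choosing each key independently with probability $t/n$ and turning on the buckets of the chosen keys. This models about $t$ equal changes. A detector is *sensitive* if, when a uniformly random key is added to the input at load $t/2$, it reports that key with probability at least $1/2$. This probability includes the choice of hash functions.

An **oblivious detector** for modular hashing does not depend on the hash functions. Instead it has a further input $(w,c)$ for each position $w$ and each $c\in[b]^H$, which is on when some word in position $w$ has row $c$. The rows of a key form a $q\times H$ matrix whose columns are its buckets. For every $q\times H$ matrix over $[b]$, the detector has a separate output gate, which must fire whenever the rows and columns of that matrix are on. The bucket index matrix algorithm of [1] has this form: it grows consistent collections of rows and heavy buckets.

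### C. Results

Let
$$\Phi=\min_{1\le j\le k}\max\{t^j,\;n(t/m)^{2j}\},$$
with $j$ ranging over integers. The two terms are equal at the real value $j=k/(2-\alpha)$. Put $j_0=\lfloor k/(2-\alpha)\rfloor$, so that $1\le j_0<k$. Then
$$\Phi=\min\{t^{j_0+1},\,n(t/m)^{2j_0}\},\qquad n^{\frac{\alpha}{2-\alpha}}\le\Phi\le t\,n^{\frac{\alpha}{2-\alpha}}. \tag{1}$$

*Theorem 1:* For any universal sketch, the expected work $W$ at load $t$ of a sensitive detector of size at most $S$ satisfies
$$W+1\ge\Phi/(H\log S)^{O(k)} .$$
For either modular sketch, the same bound holds with an additional factor $2^{-q}$. In the scaling regime with $\log S=m^{o(1)}$, both bounds are $n^{\alpha/(2-\alpha)-o(1)}$.

The theorem also applies to the polylogarithmic tables of [1]. For $m=(\log n)^c$, $H=O(\log n)$ and polynomial $S$, it gives $n^{\alpha/(2-\alpha)-O(1/c)}$.

*Theorem 2:* For an affine universal sketch and any stream, all suspects can be listed in expected time $\Phi H^{O(k)}(\log n)^{O(1)}$. Every universal sketch has a detector of size $nH^{O(k)}$ that reports all suspects with expected work $\Phi H^{O(k)}$, both on any stream and at load $t$.

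Define $e(\alpha)=8\alpha/9$ for $\alpha\le3/4$, and $e(\alpha)=1/(3-2\alpha)$ for $\alpha\ge3/4$. Then $\alpha/(2-\alpha)<e(\alpha)<\alpha$ throughout $(0,1)$.

*Theorem 3:* Consider the random modular sketch in the scaling regime, with expectations taken over the rows.

(a) For any stream, with probability $1-o(1)$ over the mangling, all suspects can be listed in expected time $n^{e(\alpha)+o(1)}$. The same bound holds for the work of an oblivious detector of size $2^{m^{o(1)}}$.

(b) Suppose the heavy buckets are those of $t$ fixed mangled keys, no two of which share a word. Then every oblivious detector of size $2^{m^{o(1)}}$ has expected work at least $n^{e(\alpha)-o(1)}$.

Any $t$ keys meet the condition in (b) after mangling, with probability $1-o(1)$.

*Theorem 4:* Let $d$ be the least positive integer with $\binom{q+d}{q}\ge8b^2t$, and suppose $6k(d+2)\le H\le b$. For the polynomial modular sketch there is an algorithm that, given a precomputed dictionary of the $qN$ rows, outputs at most $Ht$ keys in time $(tbq)^{O(1)}$. For any stream, with probability at least $1-2qt^2/N$, the output contains every key with $|U[x]|\ge2D/t$.

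As in [1], a verifier sketch can filter the output. Table II compares the exponents.

**TABLE II. Exponent of $n$ in the detection cost, in the scaling regime**

| Sketch | Monotone work, size $2^{m^{o(1)}}$ | Running time achieved |
|---|---|---|
| Affine universal | exactly $\alpha/(2-\alpha)$ | $\alpha/(2-\alpha)$ |
| Random modular | at least $\alpha/(2-\alpha)$; exactly $e(\alpha)$ if oblivious | $e(\alpha)$ |
| Polynomial modular, $H$ as in Theorem 4 | at least $\alpha/(2-\alpha)$ | $0$ |

## III. A Lower Bound on Monotone Work

We identify an input with the set of variables that are on. A *minterm* of a monotone function is a minimal set that it accepts.

We use Rossman's closure method and his division of minterms into small and medium ones [9]. That method bounds size. To bound work, we add the observation that a closed gate with many medium minterms must fire proportionally often.

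We need Janson's inequality [10, Thm. 2.18]. Let $Z$ contain the elements of a finite set independently, and write $\nu(A)=\Pr[A\subseteq Z]$. For a family of nonempty sets, let $\lambda=\sum_A\nu(A)$. Let $\Delta=\sum\nu(A\cup A')$, summed over ordered pairs of intersecting members, including $A=A'$. Then $Z$ contains no member with probability at most $e^{-\lambda^2/\Delta}$.

Fix a family of *small* sets of variables. It must contain all singletons and be closed under subsets, and its members have size at most $\ell/2$. A set is *medium* if it is a union of two small sets but is not small.

*Lemma 1:* Let $X_1,\dots,X_M$ be inputs that are not small. Suppose every medium $A$ satisfies
$$\nu(A)\ge\theta\cdot\#\{j:A\subseteq X_j\}.$$
If a monotone circuit of size at most $S$ has distinct gates $o_j$ with $o_j(X_j)=1$, then its expected work $W$ on $Z$ satisfies
$$W+1\ge\frac{\theta M}{(\ell+1)(L+1)^\ell},\qquad L=2\ell(\ell+2)\ln(S+1).$$

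*Proof:* Let $\mathcal U$ consist of the small and medium sets. It is closed under subsets and has at most $(S+1)^\ell$ members. Put $\varepsilon=(S+1)^{-\ell-2}$.

*Step 1: closing the gates.* Call a monotone function $F$ *closed* if $F(A)=1$ for every $A\in\mathcal U$ with $\Pr[F(A\cup Z)=1]\ge1-\varepsilon$. If some $A$ violates this, enlarge $F$ to accept all supersets of $A$. This changes $F(Z)$ with probability at most $\varepsilon$. After at most $|\mathcal U|$ such additions, $F$ is closed.

In topological order, define $\hat g$ by applying the operation of gate $g$ to the closed versions of its predecessors and closing the result. Then $\hat g\ge g$ everywhere. All gates satisfy $\hat g(Z)=g(Z)$, except with probability $S|\mathcal U|\varepsilon\le1/S$. Therefore
$$\hat W:=\sum_g\Pr[\hat g(Z)=1]\le W+1 .$$

*Step 2: minterms of a closed function are spread out.* For closed $F$, let $\omega_i(B)$ be the sum of $\nu(A\setminus B)$ over the minterms $A\in\mathcal U$ with $A\supseteq B$ and $|A\setminus B|=i$. We claim that $\omega_i(B)\le L^i$ for all $B$ and all $i\le\ell$.

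This is clear for $i=0$. For $i\ge1$, apply Janson's inequality to the sets $A\setminus B$, so that $\lambda=\omega_i(B)$. Group pairs by their intersection $C$. By induction,
$$\Delta\le\sum_A\nu(A\setminus B)\sum_{\emptyset\ne C\subseteq A\setminus B}\omega_{i-|C|}(B\cup C)\le\lambda\big((L+1)^i-L^i\big)\le2i\lambda L^{i-1}.$$
If $\lambda>L^i$, then $F(B\cup Z)=0$ has probability at most $e^{-L/(2i)}\le\varepsilon$. Also $B\in\mathcal U$, so closedness gives $F(B)=1$. This is impossible, because $B$ is a proper subset of a minterm.

*Step 3: minterms force work.* Let $Y$ count the minterms of $F$ that belong to $\mathcal U$, have size $i$ and lie in $Z$. The same grouping, now allowing $C=\emptyset$, gives $\mathbb EY^2\le(L+1)^i\,\mathbb EY$. By Cauchy–Schwarz, $\mathbb EY\le(L+1)^i\Pr[Y>0]$. Summing over $i$ gives
$$\sum_{A\text{ a medium minterm of }F}\nu(A)\le\ell(L+1)^\ell\Pr[F(Z)=1]. \tag{2}$$

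*Step 4: charging the inputs.* Let $M_1$ be the number of $j$ for which $X_j$ contains a medium minterm of some $\hat g$. The hypothesis and (2) give $\theta M_1\le\ell(L+1)^\ell\hat W$.

Consider any other $X_j$. We show by induction that every $\hat g$ accepting $X_j$ accepts a small subset of $X_j$. First, $\hat g$ accepts some subset of $X_j$ that lies in $\mathcal U$. This subset is one of the following:

- a set added during closure;
- a singleton or the empty set, at an input or a constant;
- a small set inherited at an OR gate;
- a union of two small sets, at an AND gate.

A minterm inside this subset lies in $\mathcal U$ and is not medium, so it is small.

Thus $\hat o_j$ accepts a small $A\subseteq X_j$. Add elements of $X_j$ to $A$ one at a time until the set stops being small. The result $A'$ is medium, so
$$\Pr[\hat o_j(Z)=1]\ge\nu(A)\ge\nu(A')\ge\theta.$$
Since the $o_j$ are distinct, $\theta(M-M_1)\le\hat W$. Adding the two bounds proves the lemma. ■

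## IV. Reversing Universal Hashing

### A. Proof of Theorem 1

Fix a key $x$ and a set $J$ of at most $2k$ tables. The expected number of keys that agree with $x$ on all of $J$ is at most $1+n/m^{|J|}$ in a universal sketch. It is at most $(1+N/b^{|J|})^q$ in either modular sketch. Both are at most $\Gamma\max(1,n/m^{|J|})$, with $\Gamma=2$ and $\Gamma=2^q$ respectively.

Call $x$ *regular* if both of the following hold.

1. For every such $J$, at most $8(H+1)^{2k}\,\Gamma\max(1,n/m^{|J|})$ keys agree with $x$ on $J$.
2. Each bucket of $x$ contains at least $n/(8Hm)$ keys.

By Markov's inequality and a union bound, the first condition fails with probability at most $1/8$. The second fails for at most $n/8$ keys, since there are $Hm$ buckets.

Draw a set $B$ of keys at load $t/2$. Independently, for each key $y$ and table $i$, toss a coin with success probability $t/(2Hn)$. On success, put bucket $h_i(y)$ of table $i$ into $Z$. Given the hash functions, different buckets use disjoint coins, so they enter $Z$ independently.

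A key belongs to $B$ or has a successful coin with probability at most $t/n$, independently of other keys. Work is monotone in the input. It therefore suffices to bound the expected work on $Z$ together with the buckets of $B$.

Fix the hash functions and $B$, and replace the inputs turned on by $B$ with the constant 1. Let $X_1,\dots,X_M$ be the bucket sets of those regular keys that are reported when added to $B$. By sensitivity, $\mathbb EM\ge n/2-n/4=n/4$.

Declare a set small if it has at most $j_0$ elements. No $X_j$ is small, since $H>j_0$. Each bucket of a regular key enters $Z$ with probability at least
$$1-e^{-t/(16H^2m)}\ge t/(32H^2m).$$
Let $A$ be a medium subset of some $X_j$. It consists of buckets from $i$ distinct tables, where $j_0<i\le2j_0$. By regularity and (1),
$$\frac{\nu(A)}{\#\{j:A\subseteq X_j\}}\ge\frac{\min\{(t/m)^i,\;t^i/n\}}{\Gamma H^{O(k)}}\ge\frac{\Phi}{n\,\Gamma H^{O(k)}} .$$
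Apply Lemma 1 with this $\theta$ and $\ell=2j_0$, and average over the hash functions and $B$. Since $k\le\log n\le\log S$, the denominator in the lemma is $(\log S)^{O(k)}$. ■

### B. Proof of Theorem 2

The algorithm is a meet-in-the-middle search, as in information set decoding [11]. Let $j$ attain the minimum defining $\Phi$. For each pair of disjoint sets $J_1,J_2$ of $j$ tables, we list the keys that are heavy in all these tables and test whether they are suspects. There are at most $H^{2k}$ pairs. Every suspect is found, because $H-r\ge2j$.

At most $2t$ keys have weight at least $1/2$. For any other key, a heavy bucket requires weight more than $1/2$ from the remaining keys. By Markov's inequality this has probability at most $2t/m$, independently across tables. The expected length of each list is thus at most
$$2t+n(2t/m)^{2j}\le2^{O(k)}\Phi .$$

For affine functions, the image of $x\mapsto(h_i(x))_{i\in J_1\cup J_2}$ has the form $\{(v,v'):Pv=P'v'\oplus c\}$. Compute the left side for the at most $t^j$ tuples $v$ of heavy buckets on $J_1$, and the right side for the tuples $v'$ on $J_2$. Match equal values by sorting. Every match has a preimage, and Gaussian elimination enumerates the preimages. These are exactly the keys to be listed, which gives the time bound.

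For a general universal sketch, use one gate for each tuple of at most $j$ buckets from distinct tables. For each key and each $(J_1,J_2)$, take the AND of its two tuples. The output for the key is the OR of these gates. The counts above bound the work on any stream.

At load $t$, the same counts hold with the number $K$ of chosen keys in place of $t$. The binomial moment bound $\mathbb EK^i\le(t+i)^i$ shows that averaging over $K$ costs another factor $H^{O(k)}$. ■

## V. Reversing Random Modular Hashing

### A. Partial Matches

Let $I$ be a set of $s$ positions and $J$ a set of $j$ tables. A *partial match* consists of words $(u_w)_{w\in I}$ and heavy buckets $(v_i)_{i\in J}$, such that coordinate $w$ of $v_i$ equals $h_{i,w}(u_w)$ for all $w\in I$ and $i\in J$. Let $\mathcal A(I,J)$ be the list of partial matches.

For unrelated rows and buckets, we would expect $N^st^jb^{-sj}=n^{\gamma(s/q,\,j/k)}$ partial matches, where
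$$\gamma(\sigma,\tau)=\sigma+\alpha\tau-\sigma\tau=\alpha-(\alpha-\sigma)(1-\tau).$$
A search that adds one word or table at a time must cross the line $\sigma=\alpha$, on which $\gamma=\alpha$. We jump over this line by joining two lists that use different words *and* different tables. First we make the count rigorous for arbitrary traffic.

The *weight of a word* in position $w$ is the total weight of the keys that have that word there.

*Lemma 2:* With probability at least $1-qt^2/N$ over the mangling, every word has weight at most 2.

*Proof:* Sum $\mu(x)\mu(y)$ over all positions $w$ and ordered pairs $x\ne y$ with $x_w=y_w$. The expectation is at most $qt^2/N$. When the sum is below 1, the weight $z$ of any word satisfies $z^2\le z+1$. ■

*Lemma 3:* In the scaling regime, if every word has weight at most 2 and $j\le2k$, then
$$\mathbb E|\mathcal A(I,J)|\le n^{o(1)}\max\{1,\,n^{\gamma(s/q,j/k)}\}.$$

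*Proof:* Call a word *popular* if its weight is at least $1/(qm)$. Each position has at most $qmt\le m^3$ popular words.

Fix $u\in[N]^I$ with exactly $a$ popular words. The number of heavy buckets of table $i$ that match $u$ is at most the weight of the keys whose hash matches that of $u$ on $I$. A key that agrees with $u$ in $c$ positions does so with probability $b^{c-s}$. We split the keys into three groups.

- Keys that agree with $u$ nowhere contribute at most $tb^{-s}$ in expectation.
- Keys that agree with $u$ in some unpopular word have total weight at most $1/m\le b^{-s}$.
- The remaining keys have total weight at most $2q$, and each has $c\le a$.

The expected number of matching heavy buckets is therefore at most $4q\,b^{-s}\max(t,b^a)$.

Given the mangling, the tables are independent. At most $2^sm^{3a}N^{s-a}$ vectors $u$ have $a$ popular words. Hence
$$\mathbb E|\mathcal A(I,J)|\le n^{o(1)}\max_{0\le a\le s}\max\big\{N^{s-a}(t/b^s)^j,\;(N/b^j)^{s-a}\big\}.$$
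Both terms are at most $\max(1,N^st^jb^{-sj})$. ■

### B. Algorithm

Let $(\sigma_0,\tau_0)=(2\alpha/3,\,2/3)$ if $\alpha\le3/4$, and $(\sigma_0,\tau_0)=(1/2,\,1/(3-2\alpha))$ otherwise. Substitution gives
$$\gamma(\sigma_0,\tau_0)=\gamma(2\sigma_0,2\tau_0)=e(\alpha).$$
Put $s=\lfloor\sigma_0q\rfloor$ and $j=\lceil\tau_0k\rceil$, so that $2s\le q$ and $j\le k\le2j$. Fix disjoint sets $I_1,I_2$ of $s$ positions. Run the following for every pair of disjoint sets $J_1,J_2$ of $j$ tables.

**CROSS_JOIN**$(J_1,J_2)$

1. Build $\mathcal A(I_1,J_1)$ and $\mathcal A(I_2,J_2)$. For each, start from all tuples of heavy buckets and add one word at a time.
2. Label each element of either list with the hash values that it prescribes on $(I_1\times J_2)\cup(I_2\times J_1)$. One block of the label comes from its words, and the other from its buckets.
3. Sort by label and pair equal labels across the lists. This gives $\mathcal A(I_1\cup I_2,J_1\cup J_2)$.
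4. Add the remaining words one at a time, and test each complete key.

*Proof of Theorem 3(a):* Every suspect is heavy on some choice of $J_1\cup J_2$, and so is found.

Condition on the event of Lemma 2. In step 1 we have $\tau\le1$, so $\gamma$ does not decrease as words are added, and it ends at $e(\alpha)+o(1)$. In step 4 we have $\tau\ge1$, so $\gamma$ starts at $e(\alpha)+o(1)$ and does not increase. By Lemma 3, every list has expected length at most $n^{e(\alpha)+o(1)}$. Trying $N$ words per element, sorting, and repeating over the choices of tables together cost a factor $n^{o(1)}$.

For the oblivious detector, replace words by their rows. Give a gate to each consistent collection of rows and buckets that could appear in a list. Each such gate is an input or the AND of two earlier gates. The output for a matrix is the OR of the final gates that contain its $q$ rows. The size is $m^{O(H)}=2^{m^{o(1)}}$, and the list lengths bound the work up to a factor $n^{o(1)}$. ■

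### C. The Exponent Is Optimal

*Proof of Theorem 3(b):* The $t$ keys share no word, so their $Ht$ buckets are independent and uniform. Each position also has at least $N/2$ unused words, whose rows are uniform and independent of those buckets.

Let $Z$ consist of a Poisson number of uniform buckets in each table, with mean $t/2$, and a Poisson number of uniform rows in each position, with mean $N/4$. Its elements occur independently. Each bucket occurs with probability at least $t/(4m)$, and each row with probability at least $N/(8b^H)$.

We can couple $Z$ to lie inside the actual input, except with probability $(H+q)e^{-\Omega(t)}\le1/S$. The expected work on the actual input is then at least the expected work on $Z$, minus 1.

Let the inputs of Lemma 1 be the sets of rows and columns of the $M=b^{qH}$ matrices. A consistent set $A$ of $s=\sigma q$ rows and $j=\tau k$ columns belongs to $b^{(q-s)(H-j)}$ matrices, and
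$$\frac{M\,\nu(A)}{b^{(q-s)(H-j)}}\ge8^{-s-j}N^st^jb^{-sj}=8^{-s-j}n^{\gamma(\sigma,\tau)}. \tag{3}$$

Put $\eta=\alpha-e(\alpha)>0$. Declare any set of $\sigma q$ row inputs and $\tau k$ bucket inputs small if
$$\sigma<\alpha,\qquad\tau<1,\qquad(\alpha-\sigma)(1-\tau)>\eta .$$
This region is convex and closed downward. For large $n$ all singletons are small, while the input of a whole matrix is never small. We take $\ell=2(q+k)$.

We claim that $\gamma(\sigma,\tau)\ge e(\alpha)$ for every medium set contained in the input of a matrix. Suppose instead that $(\alpha-\sigma)(1-\tau)>\eta$. The set is not small, so $u=\sigma-\alpha$ and $v=\tau-1$ are positive, with $uv>\eta$. Also $u\le1-\alpha$.

The set is a union of two small sets, so $(\sigma/2,\tau/2)$ lies in the small region. This means that $u<\alpha$, $v<1$ and $(\alpha-u)(1-v)>4\eta$. It follows that
$$1=v+(1-v)>\eta\Big(\frac1u+\frac4{\alpha-u}\Big).$$
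Over the permitted $u$, the bracket is smallest at $u=\min(\alpha/3,\,1-\alpha)$. Its value there is
$$\frac9\alpha\quad\text{if }\alpha\le\tfrac34,\qquad\frac{3-2\alpha}{(1-\alpha)(2\alpha-1)}\quad\text{if }\alpha\ge\tfrac34 .$$
In both cases this equals $1/\eta$, a contradiction.

By (3), Lemma 1 applies with $\theta M=n^{e(\alpha)-o(1)}$. Its denominator is $m^{o(q+k)}=n^{o(1)}$. ■

## VI. Algebraic Reverse Hashing

### A. Algorithm

Put $\kappa=3k$. In the polynomial sketch, a key determines a tuple $p=(p_1,\dots,p_q)$ of polynomials of degree less than $\kappa$. Its bucket in table $i$ is $p(a_i)\in\mathbb F^q$. Reversal is thus list recovery of an interleaved Reed–Solomon code.

No fast algorithm can list all solutions for worst-case lists. Fixing all but $s$ of the polynomials gives lists of size $b^s$ that are consistent with $b^{s\kappa}$ tuples. We use the fact that, after mangling, the tuple of a heavy key is nearly independent of the other heavy buckets.

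The first step below is multivariate interpolation, as in [12].

**INTERPOLATE_AND_LIFT**$(R_1,\dots,R_H)$

1. Let $\mathcal Q$ be the space of polynomials $Q(X,Y_1,\dots,Y_q)$, of degree less than $\kappa$ in $X$ and total degree at most $d+1$ in $Y$, that vanish at every $(a_i,v)$ with $v\in R_i$. Compute a basis.
2. For each such $(a_i,v)$, look for basis elements $Q_1,\dots,Q_q$ whose Jacobian in $Y$ is invertible at that point. Skip the point if there are none.
3. Otherwise output the unique tuple $g$ of polynomials of degree less than $\kappa$ with $g(a_i)=v$ and $Q_w(X,g(X))\equiv0\pmod{(X-a_i)^\kappa}$ for all $w$.

Step 3 is Hensel lifting. Each successive coefficient vector of $g$, in powers of $X-a_i$, solves a linear system whose matrix is the invertible Jacobian. This gives existence, uniqueness and an efficient procedure.

### B. Analysis

For $E\subseteq\mathbb F^q$, let $\mathrm{cl}(E)$ be the set of common zeros of all polynomials of degree at most $d$ that vanish on $E$. The next bound is due to Nie and Wang [13]. We include a short proof.

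*Lemma 4:* If $d<b$, then $|\mathrm{cl}(E)|/b^q\le|E|/\binom{q+d}{q}$.

*Proof:* The polynomials of degree at most $d$ form a translation-invariant space of functions of dimension $\binom{q+d}q$. Choose that many points with linearly independent evaluation functionals. Every translate of this set has the same property. The functionals at points of $\mathrm{cl}(E)$ lie in the span of those at points of $E$. So each translate meets $\mathrm{cl}(E)$ in at most $|E|$ points. Now average over translates. ■

*Lemma 5:* Suppose $2(d+2)\kappa\le H\le b$. Fix $0<\delta<1$ and any $E\subseteq\mathbb F^q$ with $|E|\le\frac\delta4\binom{q+d}q$. For a uniform tuple $p$, both of the following hold with probability at least $1-\delta^\kappa$.

1. We have $p(a_i)\notin E$ for at least $H/2$ indices $i$.
2. The algorithm outputs $p$ on all lists $R_i\subseteq E\cup\{p(a_i)\}$ that contain $p(a_i)$ for at least $H/2$ indices.

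*Proof:* Call $i$ *bad* if $p(a_i)\in\mathrm{cl}(E)$. By Lemma 4 this has probability at most $\delta/4$, and any $\kappa$ of these events are independent. Apply Markov's inequality to the number of $\kappa$-sets of bad indices. Since $H\ge4\kappa$,
$$\Pr[\text{at least }H/2\text{ indices are bad}]\le\frac{\binom H\kappa(\delta/4)^\kappa}{\binom{\lceil H/2\rceil}\kappa}\le\delta^\kappa .$$
Assume that fewer than $H/2$ indices are bad. The first claim follows from $E\subseteq\mathrm{cl}(E)$.

For the second claim, let $Q\in\mathcal Q$. The polynomial $Q(X,p(X))$ has degree less than $(d+2)\kappa\le H/2$ and has at least $H/2$ roots. So it is zero.

Choose an index $i$ that is not bad and has $p(a_i)\in R_i$. There is a polynomial $P(Y)$ of degree at most $d$ that vanishes on $E$ but not at $p(a_i)$. Consider
$$P(Y)\,\big(Y_w-p_w(X)\big),\qquad w=1,\dots,q .$$
At each listed point one of the two factors vanishes, so these polynomials belong to $\mathcal Q$. Their Jacobian at $(a_i,p(a_i))$ is $P(p(a_i))$ times the identity. The gradients of any basis of $\mathcal Q$ therefore span $\mathbb F^q$ at this point, and step 2 succeeds there. The tuple $p$ satisfies the conditions of step 3, so by uniqueness it is output. ■

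*Proof of Theorem 4:* Run the algorithm, and use the dictionary to translate each output tuple into words. Discard tuples that have no unique translation. There are $b^\kappa=N^3$ polynomials, so the words in each position have distinct polynomials, except with total probability $q/(2N)$.

Fix a key $x$ with $|U[x]|\ge2D/t$, and let $p$ be its tuple. The other keys that share a word with $x$ have expected total weight at most $qt/N$. Their weight is therefore below $1/2$, except with probability $2qt/N$. Fix such a mangling.

Let $E$ consist of the bucket indices that, in some table, receive weight at least $1/2$ from keys sharing no word with $x$. Then $|E|\le2Ht\le2bt$. The set $E$ is determined by rows that $x$ does not use, so it is independent of $p$.

A bucket whose index is outside $E$ holds weight less than 1 from keys other than $x$. This has two consequences. First, $R_i\subseteq E\cup\{p(a_i)\}$. Second, if $p(a_i)\notin E$, the other keys contribute less than $D/t$ in absolute value to the bucket of $x$, so that bucket is heavy.

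Lemma 5 with $\delta=1/b$ now shows that $p$ is output, except with probability $N^{-3}$. There are at most $t/2$ keys $x$ to consider, so the total failure probability is at most $2qt^2/N$.

Step 1 solves at most $Ht$ linear equations in $\kappa\binom{q+d+1}q$ unknowns. By minimality of $d$, there are at most $8\kappa(q+1)^2b^2t$ unknowns. Since $\kappa,d,H\le b$, all steps take time $(tbq)^{O(1)}$. ■

### C. Asymptotic Parameter Choices

Fix $\alpha\in(0,1)$ and a constant $c>1/(1-\alpha)$. Let $b$ grow, and take $q=\log_2b$ and $k=\lceil b^{1/c}/q^2\rceil$. Then $\log_2n\sim b^{1/c}$ and $m=2^{\Theta((\log\log n)^2)}$.

Apply Theorem 4 with $4t$ in place of $t$, so that it covers the equal changes at load $t$ with probability $1-o(1)$. From $\binom{q+d}q\ge(d/q)^q$ we get $d\le q\,b^{\alpha+o(1)}$. Hence
$$H=6k(d+2)\le b^{1/c+\alpha+o(1)}\le b$$
for large $b$, and these parameters lie in the scaling regime.

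The algebraic algorithm then runs in time $2^{O((\log\log n)^2)}$. By Theorem 1, every sensitive monotone detector of size $2^{m^{o(1)}}$ for the same sketch has expected work at least $n^{\alpha/(2-\alpha)-o(1)}$.

## VII. Related Work

**Fast sketches.** Deltoids [5], sequential hashing [6], ExpanderSketch [7] and the schemes of [8] are designed for fast recovery. When the tables may be redesigned freely, ExpanderSketch uses less memory and fewer updates than Theorem 4, and we claim no improvement on those costs. Theorem 1 supplies a converse: in our regime, fast monotone detection requires giving up independent 2-universal tables. We know of no earlier lower bound of order $n^{\Omega(1)}$ on detection work for such tables, and no earlier algorithm with exponent below $\alpha$ for the sketch of [1].

**Monotone circuits.** Deciding whether given lists contain a codeword is a classical source of monotone lower bounds [14]–[16], and the sunflower arguments behind them continue to be refined [17], [18]. These are bounds on size, so they do not constrain a search that visits few of its gates. Counting active gates is known as energy complexity [19]. Steps 1 and 2 of Lemma 1 and the induction in Step 4 follow [9]. Measuring the bottleneck of a sequence of joins by the expected number of partial solutions follows [20]. Our additions are the passage to expected work and the matching exponents for sketches.

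**Interleaved codes.** Coppersmith and Sudan [21] and Bleichenbacher, Kiayias and Yung [22] recover one interleaved Reed–Solomon codeword from random noise. Brakensiek *et al.* [23] extend unique decoding to mixtures of random and adversarial errors. Multivariate interpolation [12], [24] and its use for several simultaneous codewords [25] rely on heuristics for extracting the solutions. Parvaresh–Vardy codes [26] avoid this difficulty by making the polynomials functions of one another, which separate hashing of words does not allow. Recent list decoding up to capacity covers a fixed interleaving order [27].

Lemma 5 needs no heuristic, allows $q$ to grow, and permits arbitrary noise independent of the target, including many other codewords. With $H=O(\kappa q)$ evaluation points and $\kappa=2^{o(q)}$, it handles lists of size $2^{\Omega(q)}$. The Johnson bound covers only lists of size $O(q)$ at that length.

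## VIII. Conclusion

In the scaling regime, unions and intersections reverse independent universal tables with exponent exactly $\alpha/(2-\alpha)$. For oblivious detectors, random modular hashing has the larger exponent $e(\alpha)$. With polynomial rows and enough tables, linear algebra brings the exponent to zero.

Our lower bounds concern expected monotone work. They do not cover methods that subtract recovered keys, such as the iterative heuristic of [1], and their loss factors make them uninformative for 32-bit keys. It remains open whether a general algorithm can reverse fully random rows in time $n^{o(1)}$ for constant $\alpha$.
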